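\documentclass[]{elsarticle}
\usepackage{amsthm,amsmath,amssymb}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{assume}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dd}{{\rm d}}
\DeclareMathOperator{\logit}{logit}
\allowdisplaybreaks

\begin{document}

\begin{frontmatter}
\title{Bounded responses at finite resolution: minimax rates and a log-concave likelihood for sparse Beta regression with known precision}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Proportions are recorded with finitely many digits, while the Beta likelihood is most sensitive to responses extremely close to 0 or 1. We determine what can be learned from recorded responses in sparse Beta regression with known precision $\phi$. A response with mean $\mu$, rounded with error at most $\delta\le c(1+\phi)^{-4}$, carries information of order
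\[
\min\{1+\phi v,\ (1+\phi\log(1/\delta))v\},\qquad v=\mu(1-\mu),
\]
about its linear predictor, with universal constants. In a truncated quadratic loss weighted by this information, a tempered Horseshoe posterior attains the rate $s\log p$ on every design, assuming only polynomial size bounds. A lower bound of order $s\log(p/s)$ holds on well-conditioned designs with enough observations.

We then construct a log-concave likelihood of binomial form that retains this information and has an exactly unbiased score under the Beta model. Its posterior has an exact P\'olya--Gamma Gibbs sampler and, for fixed $\phi$, tolerates arbitrary recording errors polynomially smaller than $n^{-1/2}$. It attains the same rate with a spike-and-slab prior under a leverage condition. With the Horseshoe prior it needs no such condition and loses at most a factor proportional to a bound on the linear predictors.

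In contrast, Beta maximum likelihood after the customary Smithson--Verkuilen transformation converges, if at all, more slowly than every power of $n$ for Gaussian covariates and any nonzero signal, even when the model is exactly true.
\end{abstract}

\begin{keyword}
Beta regression, rounding, boundary values, sparsity, minimax rates, Gibbs sampler, Horseshoe prior.
\end{keyword}
\end{frontmatter}

\section{Introduction}

Beta regression \cite{ferrari} is the standard model for responses in the unit interval. Its likelihood depends on a response $y$ through $\log y$ and $\log(1-y)$. It therefore distinguishes sharply between $10^{-5}$ and $10^{-50}$, and it is undefined at 0 and 1. Real data make no such distinction and often contain zeros and ones. The usual remedy, due to Smithson and Verkuilen \cite{sv}, replaces $y$ by $\{(n-1)y+1/2\}/n$.

There are many alternatives. Inflated \cite{ospina}, ordered \cite{kubinec} and extended-support \cite{kz} Beta models put mass on the endpoints, and \cite{kz} documents how sensitive the usual remedy is to its constant. Rounded Beta responses are treated through cell probabilities in \cite{taverne} and through simulation-based bias correction in \cite{zhang}. Other recent work \cite{lee,lederman} obtains Gibbs samplers by replacing the Beta distribution. To our knowledge, none of this work determines how the attainable accuracy depends on the resolution of the data.

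In high dimensions, Mai \cite{mai} proposed a tempered Beta posterior with a Horseshoe prior, stated a concentration rate for exactly observed responses, and gave a P\'olya--Gamma Gibbs sampler. Two features of that paper motivate ours. First, its sampler augments the factor $e^{\phi y\eta}/(1+e^\eta)^\phi$. This is the fractional logit quasi-likelihood \cite{pw}, so the sampler does not target the Beta posterior studied in the theory. Second, the sampler nevertheless beats maximum likelihood by a wide margin on data simulated from the Beta model. In the correlated design of \cite[Table 1]{mai}, the error of maximum likelihood is $0.027$ at $n=500$ and $0.026$ at $n=1000$, while that of the sampler falls from $0.003$ to $0.0016$.

Finite resolution is a natural explanation. With the precision $\phi=10$ used there and a linear predictor of 6, about 40\% of the responses lie within $2^{-53}$ of 1. The treatment of such values is not reported in \cite{mai}, so we cannot be certain of the cause. The example does raise two general questions. How much of the information in the Beta likelihood survives recording? Can a sampler of this simple kind recover it? For known precision, our answers are as follows.

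\begin{itemize}
\item We find the information in a rounded response up to universal constants, uniformly in the mean, for all resolutions $\delta\le c(1+\phi)^{-4}$ (Theorem \ref{th_info}). Near the boundary it grows linearly with the number of digits until it reaches its exact-data value.
\item We derive the corresponding high-dimensional rates (Theorem \ref{th_minimax}). The upper bound needs no condition on the geometry of the design, and the lower bound holds under a sparse eigenvalue condition. For Gaussian covariates the resolution enters only through $\log\log(1/\delta)$ (Corollary \ref{cor_gauss}).
\item We construct a log-concave likelihood that retains a fixed fraction of this information at every mean. Changing two inputs of the sampler of \cite{mai} makes it exact for this likelihood. Its posterior concentrates under arbitrary small recording errors, at the optimal rate under a leverage condition (Theorem \ref{th_concave}).
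\item We show, in fixed dimension, that moving the responses away from the boundary and maximizing the Beta likelihood can destroy root-$n$ consistency, and that fixed clipping destroys consistency (Theorem \ref{th_nudge}).
\end{itemize}

The information is bounded above by simulating a rounded response from a few Bernoulli trials. This uses the stick-breaking construction \cite{sethuraman}, truncated in the manner of \cite{muliere}. The lower bound and the new likelihood rest on a special case of the identity of Cifarelli and Regazzini \cite{cr}. Estimating equations with weights that tame the boundary also occur in score matching for compositional data \cite{scealy}. For tempered posteriors we use the method of \cite{bpy,ar}, as does \cite{mai}.

Section \ref{sc_model} describes the model and the two likelihoods, and Section \ref{sc_gibbs} gives the sampler. Section \ref{sc_theory} states the results, which are discussed in Section \ref{sc_disc}. The proofs are in \ref{sc_proofs}.

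\section{Problem and Method}
\label{sc_model}

\subsection{Beta regression with recorded responses}

For $\eta\in\mathbb R$ put $\mu=\mu(\eta)=(1+e^{-\eta})^{-1}$ and $v=v(\eta)=\mu(1-\mu)$. The covariates $X_1,\dots,X_n\in\mathbb R^p$ are fixed unless stated otherwise. The true responses are independent, with
\begin{equation}
\label{eq_model}
y_i\sim{\rm Beta}\big(\phi\mu(\eta_i),\,\phi(1-\mu(\eta_i))\big),\qquad \eta_i=X_i^\top\beta_0,
\end{equation}
and $\phi>0$ is known. We observe \emph{recorded} responses $\tilde y_i\in[0,1]$ satisfying
\begin{equation}
\label{eq_record}
|\tilde y_i-y_i|\le\delta,
\end{equation}
where $\delta\in(0,1/8]$ is known. The errors may depend on the whole sample in any way. This covers rounding, floating-point storage, clipping, and the transformation of \cite{sv}, for which $\delta=1/(2n)$.

We call the responses \emph{rounded} if $1/(2\delta)$ is an integer and $\tilde y_i$ is the multiple of $2\delta$ nearest to $y_i$. In that case $Q_\eta$ denotes the law of $\tilde y$ at linear predictor $\eta$. Define
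\begin{align}
I_\delta(\eta)&=\min\big\{1+\phi v,\ (1+\phi\log(1/\delta))\,v\big\},\label{eq_I}\\
\mathcal L(\beta,\beta_0)&=\sum_{i=1}^nI_\delta(X_i^\top\beta_0)\min\big\{(X_i^\top(\beta-\beta_0))^2,1\big\}.\nonumber
\end{align}

\subsection{A Horseshoe posterior for rounded responses}

The Horseshoe prior $\pi_{HS}$ \cite{cps} takes $\beta_j\sim\mathcal N(0,\tau^2\lambda_j^2)$ independently, where $\tau,\lambda_1,\dots,\lambda_p$ are independent standard half-Cauchy variables. For rounded responses, the tempered posterior based on the exact cell probabilities is
\begin{equation}
\label{eq_cell}
\pi^{\rm cell}_{n,\alpha}(\dd\beta)\propto\prod_{i=1}^nQ_{X_i^\top\beta}(\{\tilde y_i\})^\alpha\,\pi_{HS}(\dd\beta).
\end{equation}
We use it to identify the optimal rate. It requires the recording rule to be known, and it has no conjugate structure.

\subsection{A log-concave likelihood}

For $u\ge0$ let
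\[
y_u=\frac{ye^u}{1-y+ye^u},\qquad R_u(y)=(1-y+ye^u)^{-\phi}.
\]
The map $y\mapsto y_u$ shifts $z=\logit y$ by $u$, which magnifies a neighbourhood of 0. The density of $z$ is proportional to $e^{\phi\mu z}(1+e^z)^{-\phi}$, and $R_u=\{(1+e^z)/(1+e^{z+u})\}^\phi$. A change of variable gives, for bounded $F$,
\begin{equation}
\label{eq_shift}
\E[R_u(y)F(y_u)]=e^{-\phi\mu u}\,\E F(y).
\end{equation}
Thus $y_u$, weighted by $R_u(y)$, is again a response with mean $\mu$, and the weight does not involve $\mu$. We add up the fractional logit log-likelihoods of all these responses with $u\le L$, at both boundaries.

Explicitly, for $L\ge0$ put
\[
f(y)=\phi\int_0^Ly_uR_u(y)\,\dd u=1-R_L(y),\qquad
g(y)=\phi\int_0^L(1-y_u)R_u(y)\,\dd u,
\]
\[
a(y)=(1+\phi)y+f(y)+g(1-y),\qquad b(y)=a(y)+a(1-y),
\]
and define
\begin{equation}
\label{eq_ell}
\ell(\eta;y)=a(y)\log\mu(\eta)+a(1-y)\log(1-\mu(\eta)).
\end{equation}
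Since $a\ge0$, this function is concave in $\eta$ and nonpositive. It is finite at $y=0$ and $y=1$.

Given recorded data, set $\check y_i=0$ if $\tilde y_i\le2\delta$, $\check y_i=1$ if $\tilde y_i\ge1-2\delta$, and $\check y_i=\tilde y_i$ otherwise. Values near the boundary are thus moved onto it. For a prior $\pi$ and $\alpha\in(0,1]$, our posterior is
\begin{equation}
\label{eq_post}
\pi_{n,\alpha}(\dd\beta)\propto\exp\Big\{\alpha\sum_{i=1}^n\ell(X_i^\top\beta;\check y_i)\Big\}\pi(\dd\beta).
\end{equation}

\section{Posterior inference via Gibbs sampler}
\label{sc_gibbs}

We have $e^{\alpha\ell(\eta;y)}=e^{\alpha a(y)\eta}/(1+e^\eta)^{\alpha b(y)}$, so the P\'olya--Gamma identity \cite{psw} applies without approximation. The numbers
\[
b_i=b(\check y_i),\qquad \kappa_i=\alpha\{a(\check y_i)-a(1-\check y_i)\}/2
\]
involve only one-dimensional integrals and are computed once. Let $\mathbf X$ be the design matrix. Under $\pi_{HS}$, the following cycle leaves \eqref{eq_post} invariant.
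\begin{itemize}
\item Step 1. Draw $\omega_i\sim{\rm PG}(\alpha b_i,X_i^\top\beta)$ independently, and put $\Omega={\rm diag}(\omega_i)$.
\item Step 2. Draw $\beta\sim\mathcal N(\mathbf V\mathbf X^\top\kappa,\mathbf V)$, where $\mathbf V^{-1}=\mathbf X^\top\Omega\mathbf X+{\rm diag}(\tau^{-2}\lambda_j^{-2})$.
\item Step 3. Update $\tau$ and the $\lambda_j$ by the inverse-gamma steps of \cite{makalic}.
\end{itemize}
The same augmentation makes the model conditionally Gaussian under spike-and-slab priors. The sampler of \cite{mai} is the case $L=0$, $\alpha=\phi/(1+\phi)$, applied to $\tilde y_i$.

\section{Theoretical results}
\label{sc_theory}

We write $D_\alpha$ for the R\'enyi divergence and $KL$ for the Kullback--Leibler divergence. In particular $D_{1/2}(P,P')=-2\log\int\sqrt{\dd P\,\dd P'}$. The letters $c,C$ denote positive constants that may change from line to line. They are universal unless stated otherwise.

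\begin{assume}
\label{as_size}
We have $p\ge3$ and $\|\beta_0\|_0\le s$ for an integer $s\ge1$. The numbers $n$, $\phi$, $\|\beta_0\|_\infty$ and $\max_{i,j}|X_{ij}|$ are at most $p$.
\end{assume}

\begin{assume}
\label{as_round}
The responses are rounded and $\delta\le c_0(1+\phi)^{-4}$, where $c_0$ is a sufficiently small universal constant.
\end{assume}

Assumption \ref{as_size} only simplifies the logarithms. If one of the four numbers exceeds $p$, the upper bounds hold with $p$ replaced by the largest of them, also in the prior of Theorem \ref{th_concave}(b). Assumption \ref{as_round} does not involve $n$, so the resolution may stay fixed as the sample grows. Neither assumption keeps the means away from 0 and 1.

\subsection{Information and minimax rates}

\begin{theorem}
\label{th_info}
Under Assumption \ref{as_round}, for all $\eta,t\in\mathbb R$,
\begin{align}
D_{1/2}(Q_\eta,Q_{\eta+t})&\ge c\,I_\delta(\eta)\min(t^2,1),\label{eq_low}\\
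KL(Q_\eta,Q_{\eta+t})&\le C\,I_\delta(\eta)\,t^2e^{4|t|}.\label{eq_up}
\end{align}
Inequality \eqref{eq_up} holds for rounded responses as soon as $(1+\phi)\delta\le1$.
\end{theorem}

Letting $t\to0$ shows that the Fisher information of a rounded response is of order $I_\delta(\eta)$. The term $1+\phi v$ in \eqref{eq_I} is its limit as $\delta\to0$, and it does not vanish at the boundary. To reach it one needs $\log(1/\delta)$ of order $e^{|\eta|}/\phi$ when $|\eta|$ is large. With fewer digits, the response is worth about $1+\phi\log(1/\delta)$ Bernoulli trials.

\begin{theorem}
\label{th_minimax}
Let Assumptions \ref{as_size} and \ref{as_round} hold.

(a) For every design and every $\alpha\in[1/2,1)$,
\[
\E\int\mathcal L(\beta,\beta_0)\,\pi^{\rm cell}_{n,\alpha}(\dd\beta)\le\frac{C}{1-\alpha}\,s\log p .
\]

(b) Let $p\ge Cs$. Suppose that some set $\mathcal T$ of at least $p/2$ columns has entries bounded by $K$, and that
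\[
\lambda\|u\|_2^2\le\sum_iI_\delta(\eta_i)(X_i^\top u)^2\le\varkappa\lambda\|u\|_2^2
\]
for all $2s$-sparse $u$ supported in $\mathcal T$, where $\lambda\ge K^2s\log p\,\log(4n)$ and $\lambda>0$. Then for every estimator $\hat\beta$ there is a $\beta$ with $\|\beta-\beta_0\|_0\le s$ and $\max_i|X_i^\top(\beta-\beta_0)|\le1$ such that
\[
\PP_\beta\big[\mathcal L(\hat\beta,\beta)\ge c\varkappa^{-1}s\log(p/s)\big]\ge1/2 .
\]
\end{theorem}

The two bounds have the same order when $\varkappa$ is bounded and $s\le p^{1-\varepsilon}$ for a fixed $\varepsilon>0$. Gaussian covariates, as in the simulations of \cite{mai}, give a fully explicit rate.

\begin{cor}
\label{cor_gauss}
Let the $X_i$ be independent $\mathcal N(0,\mathbb I_p)$ and let Assumption \ref{as_round} hold. Let $s\ge2$, $B\ge1$, $\phi\le p$ and $CBs\log p\le n\le p$. Consider the class of $s$-sparse $\beta_0$ with $B\le\|\beta_0\|_2\le2B$, and put
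\[
\mathcal M=1+\phi+\min\big\{B,\ \log(1+\phi\log(1/\delta))\big\}.
\]
For every $\beta_0$ in the class, a draw $\hat\beta$ from $\pi^{\rm cell}_{n,1/2}$ satisfies
\[
\Big\|\frac{\hat\beta}{\|\hat\beta\|_2}-\frac{\beta_0}{\|\beta_0\|_2}\Big\|_2^2\le\frac{Cs\log p}{nB\mathcal M}
\]
with probability at least $0.9$. For every estimator, there is a $\beta_0$ in the class at which this error is at least $cs\log(p/s)/(nB\mathcal M)$ with probability at least $1/2$.
\end{cor}

As $\phi\to0$ this becomes $s\log p/(nB)$, the rate known up to logarithmic factors for logistic regression \cite{hsu,matsumoto}.

\subsection{The log-concave likelihood}

\begin{prop}
\label{pr_score}
Let $y$ follow \eqref{eq_model} at $\eta$, and put $S=\partial_\eta\ell(\eta;y)=a(y)-\mu b(y)$ and $W=-\partial^2_\eta\ell(\eta;y)=vb(y)$. For all $\eta$, $\phi$ and $L$, we have $\E S=0$ and
\[
\E W=J_L(\eta):=(1+\phi)v+(1-\mu)(1-e^{-\phi\mu L})+\mu(1-e^{-\phi(1-\mu)L}).
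\]
Moreover, both $Z=S$ and $Z=W$ satisfy
\begin{equation}
\label{eq_subexp}
\log\E e^{t(Z-\E Z)}\le Ct^2J_L(\eta)\qquad\text{for }|t|\le c.
\end{equation}
\end{prop}

The expected curvature is thus $J_L$, and the variance of the score is at most $CJ_L$. From $\frac12\min(1,x)\le1-e^{-x}\le\min(1,x)$ we get
\begin{equation}
\label{eq_J}
(1+\phi)v+\tfrac14\min(1,\phi vL)\le J_L(\eta)\le(1+\phi)v+2\min(1,\phi vL).
\end{equation}
Also $(1+\phi)v+\min\{1,\phi v\log(1/\delta)\}$ lies between $I_\delta$ and $2I_\delta$. Hence
\begin{equation}
\label{eq_JI}
\tfrac{\gamma}{4}I_\delta\le J_L\le4I_\delta\qquad\text{when }L=\gamma\log(1/\delta),\quad 0<\gamma\le1 .
\end{equation}
The fractional logit likelihood has $J_0=(1+\phi)v$. For $\phi\ge1$ and means near the boundary, this is smaller by a factor of order $\log(1/\delta)$.

The effect of recording errors is measured by
\[
\rho=(1+\phi)^2e^L\delta\sqrt{\log(1/\delta)} .
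\]
Write $\|u\|_L^2=\sum_iJ_L(\eta_i)(X_i^\top u)^2$.

\begin{theorem}
\label{th_concave}
Let Assumption \ref{as_size} hold, and let the recording errors be arbitrary subject to \eqref{eq_record}.

(a) Let $\pi=\pi_{HS}$ and $B\ge\max(1,|\eta_1|,\dots,|\eta_n|)$. For every design and every $0<\alpha\le c/B$,
\[
\E\int\sum_iJ_L(\eta_i)\min\{(X_i^\top(\beta-\beta_0))^2,1\}\,\pi_{n,\alpha}(\dd\beta)\le\frac C\alpha\,(s\log p+n\rho^2).
\]

(b) Let $\bar s\ge s$. Let $\pi$ give each support $T$ with $|T|\le\bar s$ a probability proportional to $p^{-A|T|}$, with independent standard Cauchy coefficients on $T$. If $A$ exceeds a universal constant, there is an $M$ depending only on $A$ with the following property. Suppose that $n\rho^2\le1$ and
\begin{equation}
\label{eq_lev}
\max_i(X_i^\top u)^2\le\frac{\|u\|_L^2}{M\bar s\log p}\qquad\text{for all $2\bar s$-sparse }u .
\end{equation}
Then, for $\alpha\in[1/2,1]$, with probability at least $1-C/(s\log p)$,
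\[
\pi_{n,\alpha}\big(\|\beta-\beta_0\|_L^2>Ms\log p\big)\le p^{-s}.
\]
\end{theorem}

Suppose that $\phi$ is fixed and $\delta\le n^{-1/2-\varepsilon}$. Then $L=\gamma\log(1/\delta)$ gives $n\rho^2\le1$ for large $n$ if $\gamma=\gamma(\varepsilon)$ is small. By \eqref{eq_JI}, part (b) then attains the rate of Theorem \ref{th_minimax} without knowledge of the recording rule. Part (a), with $\alpha=c/B$, attains it up to the factor $B$, using the prior of \cite{mai} and the sampler of Section \ref{sc_gibbs}.

The prior in (b) is a complexity prior as in \cite{csv}. For bounded entries and weighted sparse eigenvalues of order $n$, condition \eqref{eq_lev} asks that $n\gtrsim\bar s^2\log p$. For exactly observed data, the proof applies with $L=\infty$ and $\rho=0$, and $J_\infty=1+(1+\phi)v$.

\subsection{Moving responses away from the boundary}

Let $0<\delta_n\le1/4$, and let $T_n$ be any measurable map satisfying
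\[
T_n(1-y)=1-T_n(y),\qquad\max(y,\delta_n)\le T_n(y)\le1/2\quad\text{for }y\le1/2 .
\]
Examples are clipping to $[\delta_n,1-\delta_n]$ and the transformation of \cite{sv}, with $\delta_n=1/(2n)$.

\begin{theorem}
\label{th_nudge}
Fix $p$, $\beta_0$ and $\phi$. Let $(X_i,y_i)$ be i.i.d.\ from \eqref{eq_model}, with $\E e^{t\|X\|_2}<\infty$ for some $t>0$. Let $\nu>0$ satisfy $\sqrt n\,\delta_n^\nu\to\infty$ and
\[
\PP\big[\eta\ne0,\ \phi\min(\mu,1-\mu)\le\nu\big]>0,\qquad\eta=X^\top\beta_0,\quad\mu=\mu(\eta).
\]
Then there is a $c>0$, depending on the model and on $\nu$, such that the following holds with probability tending to one. Every $(\hat\beta,\hat\phi)$ at which the $\beta$-gradient of the Beta log-likelihood of $T_n(y_1),\dots,T_n(y_n)$ vanishes satisfies
\[
\|\hat\beta-\beta_0\|_2+|\hat\phi-\phi|\ge c\,\delta_n^\nu .
\]
\end{theorem}

This covers maximum likelihood with known or estimated precision, and it has three consequences.
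\\
i) Clipping at a fixed level is inconsistent unless $\eta=0$ almost surely.
\\
ii) The transformation of \cite{sv} destroys root-$n$ consistency if, with positive probability, $\eta\neq0$ and a shape parameter is below $1/2$.
\\
iii) If $\eta$ is unbounded, as for Gaussian covariates with a nonzero signal, every $\nu\in(0,1/2)$ is allowed for that transformation. The error then exceeds every negative power of $n$.

\section{Discussion and Conclusion}
\label{sc_disc}

Near the boundary, the information in a Beta response grows with the number of recorded digits. The log-concave likelihood \eqref{eq_ell} collects a fixed fraction of it and keeps the computations of logistic regression.

The results are consistent with the simulations of \cite{mai}. For Gaussian covariates, the mean of $J_0$ is of order $(1+\phi)/B$, against $\mathcal M/B$ for $I_\delta$. With $\phi=10$ and $\delta=2^{-53}$, the last term of $\mathcal M$ is below 6. The quasi-likelihood sampled there thus has information of the right order in that design, while maximum likelihood on clipped data is inconsistent. The gain from $L>0$ is largest when most means are near the boundary.

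Some limitations remain. Our upper bounds assume that $\phi$ is known, and for $L>0$ the unbiasedness of the score uses the Beta law and not only its mean. The constants are not optimized. We do not claim that the term $n\rho^2$ or the factor $B$ in Theorem \ref{th_concave}(a) is sharp. We have not studied the mixing time or the numerical performance of the sampler. Structural zeros, which do not arise from recording, need a different model.

\appendix
\section{Proofs}
\label{sc_proofs}

\subsection{Lemmas}

We use the following facts repeatedly. Since $|(\log v)'|\le1$, we have $v(\eta+t)\le e^{|t|}v(\eta)$. The same holds for $I_\delta$ and, by \eqref{eq_J}, for $J_L$ up to a constant factor.

Property \eqref{eq_subexp} holds for any $Z$ with $\E|Z|^j\le C^jj!\,J_L$ for all $j\ge2$, because $\log\E e^{t(Z-\E Z)}\le\E(e^{tZ}-1-tZ)$. By H\"older's inequality, it is preserved by linear combinations of boundedly many terms with bounded coefficients.

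Let $\psi$ be the digamma function. Using $\psi(x)=\psi(1+x)-1/x$, the Beta score for $\eta$ can be written, with $z=\logit y$, as
\begin{equation}
\label{eq_Psi}
\Psi(\eta,\phi,z)=\phi vz+1-2\mu-\phi v\{\psi(1+\phi\mu)-\psi(1+\phi-\phi\mu)\}.
\end{equation}
The Beta laws with fixed $\phi$ form an exponential family with statistic $z$ and natural parameter $\phi\mu$. Since $\psi'(x)\le x^{-1}+x^{-2}$,
\begin{equation}
\label{eq_var}
{\rm Var}(z)=\psi'(\phi\mu)+\psi'(\phi-\phi\mu)\le\frac{1+\phi v}{\phi^2v^2}.
\end{equation}

\begin{lemma}
\label{lm_coins}
Let $(1+\phi)\delta\le1$. A rounded response can be generated exactly from independent Bernoulli$(\mu)$ trials, by a randomized sequential rule that does not depend on $\mu$. The number $N$ of trials satisfies $\E N\le1+C\phi\log(1/\delta)$ for all $\mu$.
\end{lemma}

\begin{lemma}
\label{lm_record}
Put $w(y)=\min\{1,y/\delta,(1-y)/\delta\}$ and $\epsilon(y)=12(1+\phi)^2e^L\delta\,w(y)$. Under \eqref{eq_record},
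\[
|a(\check y)-a(y)|+|a(1-\check y)-a(1-y)|\le\epsilon(y).
\]
Moreover $\E\sqrt{w(y)}\le C(1+\phi)v\log(1/\delta)$, and hence $\E\epsilon(y)^2\le C\rho^2J_L(\eta)$.
\end{lemma}

\begin{lemma}
\label{lm_prior}
Let $p\ge3$, $\|\beta_0\|_0\le s$, $\|\beta_0\|_\infty\le p$ and $\mathcal B=\{\beta:\|\beta-\beta_0\|_\infty\le p^{-4}\}$. Then $\pi_{HS}(\mathcal B)\ge p^{-Cs}$. For $A\ge2$, the prior of Theorem \ref{th_concave}(b) satisfies $\pi(\mathcal B)\ge p^{-(A+C)s}$.
\end{lemma}

These three lemmas and Proposition \ref{pr_score} are proved in \ref{sc_lemmas}. The next lemma is Theorem 2.6 of \cite{ar}, applied to the whole sample as one observation and to the prior restricted to $\mathcal B$.

\begin{lemma}[\cite{ar}]
\label{lm_ar}
Let $P_\beta$ be the law of the sample. Suppose that $\pi(\mathcal B)\ge e^{-D}$ and $KL(P_{\beta_0},P_\beta)\le D$ on $\mathcal B$. For $\alpha\in(0,1)$, the mean of $D_\alpha(P_\beta,P_{\beta_0})$ under the $\alpha$-tempered posterior has expectation at most $D(1+\alpha)/(1-\alpha)$.
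\end{lemma}

\subsection{Proofs of the main results}

\begin{proof}[Proof of Theorem \ref{th_info}]
\emph{Upper bound.} The natural parameters at $\eta$ and $\eta+t$ differ by at most $\phi v|t|e^{|t|}$. By \eqref{eq_var} and Taylor's formula, the divergence between the unrounded laws is at most $\frac12(1+\phi v)t^2e^{4|t|}$. Rounding can only decrease it.

The divergence between the two Bernoulli laws is at most $\frac12vt^2e^{|t|}$. By Wald's identity, the divergence between the laws of the stopped sequences in Lemma \ref{lm_coins}, together with the auxiliary randomness, is $\E N$ times the Bernoulli divergence. The rounded response is a function of these variables. Taking the smaller of the two bounds gives \eqref{eq_up}.

\emph{Lower bound.} By the symmetry $y\mapsto1-y$ we may take $t>0$. First let $t\le1$. Put $L=\frac18\log(1/\delta)$ and $J=J_L(\eta)$, so that $J\ge I_\delta(\eta)/32$. Primes refer to $\eta'=\eta+t$. Consider the following function of the rounded response:
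\[
G=(1-\mu)a(\check y)-\mu a(1-\check y)=S+d(y)=S'+\frac{\mu'-\mu}{v'}W'+d(y).
\]
By Lemma \ref{lm_record}, $|d|\le\epsilon$. Assumption \ref{as_round} gives $\epsilon\le1$ and $\rho\le1$, so $d$ satisfies \eqref{eq_subexp} under both laws. Since $t/e\le(\mu'-\mu)/v'\le e$, Proposition \ref{pr_score} shows that $G$ satisfies \eqref{eq_subexp} under both laws, and that
\begin{equation}
\label{eq_gap}
\E'G-\E G\ge ctJ-|\E'd-\E d| .
\end{equation}

The derivative of the expectation of $d$ with respect to the linear predictor is $\E[d\,\Psi]$. We have $|z|\le\log(1/\delta)+\log(1/w)$ and $w\log(1/w)\le\sqrt w$. The digamma difference in \eqref{eq_Psi} is at most $1+\log(1+\phi)$ in absolute value. Hence
\[
w|\Psi|\le C(1+\phi)\log(1/\delta)\sqrt w .
\]
By Lemma \ref{lm_record}, at every point of $[\eta,\eta']$,
\[
\E|d\,\Psi|\le C(1+\phi)^3e^L\delta\log^2(1/\delta)\,J\le C\delta^{1/8}\log^2(1/\delta)\,J .
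\]
For small $c_0$, \eqref{eq_gap} therefore gives $\E'G-\E G\ge ctJ$. By Cauchy--Schwarz, for $0<r\le c$,
\[
\int\sqrt{\dd Q_\eta\,\dd Q_{\eta'}}\le(\E e^{rG}\,\E'e^{-rG})^{1/2}\le\exp(-crtJ+Cr^2J).
\]
Taking $r$ to be a small multiple of $t$ proves \eqref{eq_low} for $t\le1$.

Now let $t>1$. The Beta family has monotone likelihood ratio, and grouping into intervals preserves this property. So $F=(\dd Q_{\eta+1}/\dd Q_\eta)^{1/2}$ is nondecreasing, and the laws $Q_\eta$ are stochastically increasing. Then
\[
\int\sqrt{\dd Q_\eta\,\dd Q_{\eta+t}}\le(\E_\eta F\;\E_{\eta+t}F^{-1})^{1/2}\le(\E_\eta F\;\E_{\eta+1}F^{-1})^{1/2}.
\]
The right side equals $\int\sqrt{\dd Q_\eta\,\dd Q_{\eta+1}}$, so the claim follows from the case $t=1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th_minimax}]
(a) On $\mathcal B$ we have $|X_i^\top(\beta-\beta_0)|\le p^{-2}$. By \eqref{eq_up}, $KL(P_{\beta_0},P_\beta)\le Cn(1+\phi)p^{-4}\le C$ there. By Lemma \ref{lm_prior}, Lemma \ref{lm_ar} applies with $D=Cs\log p$. Finally, $D_\alpha\ge D_{1/2}\ge c\mathcal L(\beta,\beta_0)$, by additivity over observations and \eqref{eq_low}.

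(b) The sparse Varshamov--Gilbert lemma \cite[Lemma 4.10]{massart} gives $m\ge16$ subsets of $\mathcal T$ of size $s$, with pairwise symmetric differences of size at least $s/2$ and $cs\log(p/s)\le\log m\le s\log p$. On each subset place a vector $u_k$ with entries $\pm s^{-1/2}$. By Hoeffding's inequality and a union bound, the signs can be chosen so that $\max_i(X_i^\top u_k)^2\le2K^2\log(4n)$.

Let $\beta^{(k)}=\beta_0+ru_k$ with $r^2=c_1\log m/(\varkappa\lambda)$. For small $c_1$, we have $r|X_i^\top u_k|\le1$, and \eqref{eq_up} gives
\[
KL(P_{\beta^{(k)}},P_{\beta_0})\le Cr^2\varkappa\lambda\le\tfrac14\log m .
\]
By Fano's inequality, every rule for identifying $k$ errs with probability at least $1/2$ for some $k$. The formula
\[
d_0(\beta,\beta')^2=\sum_iI_\delta(\eta_i)\min\{(X_i^\top(\beta-\beta'))^2,1\}
\]
defines a pseudometric, and $d_0(\beta^{(k)},\beta^{(l)})^2\ge r^2\lambda/8$ for $k\ne l$. Apply Fano's bound to the hypothesis nearest to $\hat\beta$. For some $k$ we get $d_0(\hat\beta,\beta^{(k)})^2\ge r^2\lambda/32$ with probability at least $1/2$. It remains to note that $\mathcal L(\hat\beta,\beta^{(k)})\ge e^{-1}d_0(\hat\beta,\beta^{(k)})^2$.
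\end{proof}

\begin{proof}[Proof of Corollary \ref{cor_gauss}]
Let $\theta=\beta_0/\|\beta_0\|_2$, $U=X^\top\theta$ and $\eta=X^\top\beta_0$. Since $v\asymp e^{-|\eta|}$, we have $\E v\asymp1/B$ and
\[
\E\min(1,xv)\asymp\min\{1,\log(1+x)/B\},\qquad x>0 .
\]
For $x\le e$ both sides are of order $x/B$. For $x>e$, split the integral at $|\eta|=\log x$; the outer part is at most $C/B$. It follows that $\bar I:=\E I_\delta(\eta)\asymp\mathcal M/B$.

\emph{Upper bound.} Treat the pairs $(X_i,\tilde y_i)$ as the sample. On $\mathcal B$, $X^\top(\beta-\beta_0)$ is Gaussian with variance at most $p^{-7}$, so \eqref{eq_up} again gives $KL\le C$. By Lemma \ref{lm_ar} and Markov's inequality, with probability at least $0.9$ the divergence $D_{1/2}$ for one pair is at most $\varepsilon_n=Cs\log p/n$ at $\hat\beta$.

Write $\hat\beta-\beta_0=t\theta+u$ with $u\perp\theta$. For a new covariate vector $X$, let $\Delta=tU+X^\top u$. By \eqref{eq_low} and $I_\delta\le1+\phi$,
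\[
\varepsilon_n\ge c\,\E_X\min\{1,I_\delta(\eta)\min(\Delta^2,1)\}\ge c\,\E_X\big[I_\delta(\eta)\min\{\Delta^2,(1+\phi)^{-1}\}\big].
\]
Given $U$, we have $\Delta^2\ge t^2U^2+\|u\|_2^2$ with probability at least $c$. The event $1\le\eta\le2$ has probability at least $c/B$, and $I_\delta\ge c(1+\phi)$ on it. Hence
\[
\varepsilon_n\ge c\bar I\min\{\|u\|_2^2,(1+\phi)^{-1}\},\qquad \varepsilon_n\ge cB^{-1}\min(t^2/B^2,1).
\]
Now $\bar I/(1+\phi)\ge c/B$, and $B\varepsilon_n$ is small by the assumption on $n$. So $\|u\|_2^2\le C\varepsilon_n/\bar I$ and $|t|\le B/2$. The distance between the two directions is then at most $4\|u\|_2/B$, as required.

\emph{Lower bound.} Take $(s-1)$-sparse unit vectors $u_1,\dots,u_m$ on the coordinates $2,\dots,p$, with supports as in the previous proof and positive entries. Let $\beta^{(k)}=Be_1+ru_k$, with $r^2=c_1B\log m/(n\mathcal M)\le1$. The variables $X^\top u_k$ and $X^\top e_1$ are independent, so \eqref{eq_up} gives
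\[
KL(P_{\beta^{(k)}},P_{Be_1})\le Cnr^2\mathcal M/B\le\tfrac14\log m .
\]
The $\beta^{(k)}$ belong to the class, and their directions are at least $r/(2B)$ apart. Fano's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th_concave}]
Let $S_i,W_i,J_i,\epsilon_i$ be evaluated at $\eta_i$ and the true response $y_i$. They are independent across $i$, whatever the recording errors. Put
\[
\Delta_i=X_i^\top(\beta-\beta_0),\qquad\chi(t)=\min(t^2,|t|),\qquad\mathcal E=\sum_i\epsilon_i^2/J_i,
\]
and $\Lambda(\beta)=\sum_i\{\ell(X_i^\top\beta;\check y_i)-\ell(\eta_i;\check y_i)\}$. Lemma \ref{lm_record} gives $\E\mathcal E\le Cn\rho^2$.

By Taylor's formula,
\[
\ell(\eta+t;y)-\ell(\eta;y)=St-b(y)\int_0^t(t-r)v(\eta+r)\,\dd r .
\]
The integral is at least $v(e^{-|t|}+|t|-1)\ge v\chi(t)/3$. For $|t|\le1$ it is at most $vt^2$. The functions $\log\mu$ and $\log(1-\mu)$ are 1-Lipschitz in $\eta$, so replacing $y$ by $\check y$ changes the left side by at most $\epsilon(y)|t|$. Thus
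\begin{equation}
\label{eq_expand}
\ell(\eta_i+t;\check y_i)-\ell(\eta_i;\check y_i)\le S_it-W_i\chi(t)/3+\epsilon_i|t| .
\end{equation}
In the same way, $\sup_{\mathcal B}|\Lambda|\le H:=p^{-2}\sum_i(|S_i|+W_i+\epsilon_i)$. Since $J_i\le Cp$ and $n\le p$,
\begin{equation}
\label{eq_den}
\int e^{\alpha\Lambda}\dd\pi\ge\pi(\mathcal B)e^{-H},\qquad\E H\le C(1+\rho)\le C(1+n\rho^2).
\end{equation}

(a) For $|t|\le6B$ we have $\chi(t)^2\le t^2\le6B\chi(t)$. By \eqref{eq_subexp} and Cauchy--Schwarz, for such $t$ and $\alpha\le c/B$,
\begin{equation}
\label{eq_central}
\log\E e^{\alpha\{S_it-W_i\chi(t)/6\}}\le-\alpha J_i\chi(t)/6+C\alpha^2t^2J_i\le-\alpha J_i\chi(t)/12 .
\end{equation}
Let $\eta_i+\bar\Delta_i$ be the projection of $X_i^\top\beta$ onto $[-B-4,B+4]$. Then $|\bar\Delta_i|\le6B$. If the projection changes the value, then $|\bar\Delta_i|\ge4$. In that case, by \eqref{eq_ell} and $v(\eta_i)\ge e^{-B}/4$, projecting lowers $\ell(\cdot\,;\check y_i)$ by at most
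\[
b(\check y_i)e^{-B-4}\le4e^{-4}W_i+\epsilon_i\le W_i\chi(\bar\Delta_i)/6+\epsilon_i|\bar\Delta_i| .
\]
Let $\Gamma(\beta)=\sum_iJ_i\chi(\bar\Delta_i)$, which dominates the loss in the statement. By Cauchy--Schwarz,
\[
2\sum_i\epsilon_i|\bar\Delta_i|\le2\sqrt{6B\mathcal E\Gamma}\le\Gamma/24+144B\mathcal E .
\]
Combining these bounds with \eqref{eq_expand} gives
\[
\Lambda+\Gamma/24\le\sum_i\{S_i\bar\Delta_i-W_i\chi(\bar\Delta_i)/6\}+\Gamma/12+144B\mathcal E .
\]
By \eqref{eq_central} and Fubini's theorem, $\int e^{\alpha(\Lambda+\Gamma/24)}\dd\pi\le Ze^{144\alpha B\mathcal E}$ for a variable $Z$ with $\E Z\le1$. Jensen's inequality, \eqref{eq_den} and Lemma \ref{lm_prior} now give
\[
\frac\alpha{24}\int\Gamma\,\dd\pi_{n,\alpha}\le\log\int e^{\alpha\Gamma/24}\dd\pi_{n,\alpha}\le\log Z+144\alpha B\mathcal E+H+Cs\log p .
\]
Taking expectations and using $\E\log Z\le0$ proves (a).

(b) Put $R^2=M\bar s\log p$. Fix a $k$-sparse $u$ with $s\le k\le2\bar s$ and $\|u\|_L=1$. Then $|X_i^\top u|\le1/R$. For large $M$, Chernoff's bound with parameter $\sqrt{k\log p}$ and \eqref{eq_subexp} give
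\[
\PP\Big[\Big|\sum_iS_iX_i^\top u\Big|>C\sqrt{k\log p}\Big]\le2p^{-4k}.
\]
Since $\sum_iJ_i(X_i^\top u)^4\le R^{-2}$, Chernoff's bound with a small multiple of $R^2$ as parameter gives
\[
\PP\Big[\Big|\sum_i(W_i-J_i)(X_i^\top u)^2\Big|>1/4\Big]\le2e^{-cR^2}.
\]
There are at most $p^k$ supports, and each unit sphere has a $1/4$-net of size at most $9^k\le p^{2k}$. Take a union bound over the nets and over $k$, and apply Markov's inequality to $\mathcal E$ and $H$. With probability at least $1-C/(s\log p)$, we get $\mathcal E\le s\log p$, $H\le s\log p$ and
\[
\Big|\sum_iS_iX_i^\top u\Big|+\sum_i\epsilon_i|X_i^\top u|\le C_1\sqrt{k\log p}\,\|u\|_L,\qquad
\sum_iW_i(X_i^\top u)^2\ge\tfrac12\|u\|_L^2
\]
for all $k\in[s,2\bar s]$ and all $k$-sparse $u$. Here $C_1$ is universal. We work on this event.

Let $\beta$ have support $T$, and put $k=|T|+s$ and $t=\|\beta-\beta_0\|_L$. By \eqref{eq_lev}, $\chi(\Delta_i)\ge\Delta_i^2\min(1,R/t)$. If $M\ge288C_1^2$, then \eqref{eq_expand} gives
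\[
\Lambda(\beta)\le C_1t\sqrt{k\log p}-\tfrac16\min(t^2,Rt)\le3C_1^2k\log p-\tfrac1{12}\min(t^2,Rt).
\]
When $t^2>Ms\log p$, the last minimum is at least $Ms\log p$. For $A\ge3C_1^2+2$, summing over supports yields
\[
\int_{\{t^2>Ms\log p\}}e^{\alpha\Lambda}\dd\pi\le p^{3C_1^2s-Ms/24}\sum_Tp^{-2|T|}\le2p^{3C_1^2s-Ms/24}.
\]
By \eqref{eq_den} and Lemma \ref{lm_prior}, the normalizing constant is at least $p^{-(A+C)s}$. A large enough $M$ gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th_nudge}]
Here the constants may depend on the model and on $\nu$. Let $z^*=\logit T_n(y)$, so that $|z^*|\le|z|$. Where the $\beta$-gradient vanishes, so does
\[
H_n(\beta,\varphi)=\frac1n\sum_i\eta_i\,\Psi(X_i^\top\beta,\varphi,z_i^*).
\]
The true score has mean zero, so $\E H_n(\beta_0,\phi)=\E[\eta\,\phi v\,(z^*-z)]$.

Condition on $\eta<0$. Put $a_1=\phi\mu<a_2=\phi(1-\mu)$, and let $q$ be the Beta density. The difference $z^*-z$ is nonnegative for $y\le1/2$ and changes sign under $y\mapsto1-y$. Hence
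\[
\E[z^*-z\mid\eta]=\int_0^{1/2}(z^*-z)\,q(y)\Big\{1-\Big(\frac y{1-y}\Big)^{a_2-a_1}\Big\}\dd y .
\]
For $y\le\delta_n$ we have $z^*-z\ge\log(\delta_n/y)$ and $q(y)\ge ca_1y^{a_1-1}$, and the term in braces is at least $1-3^{a_1-a_2}$. Also $\phi v\ge a_1/2$ and $\int_0^\delta a_1y^{a_1-1}\log(\delta/y)\,\dd y=\delta^{a_1}/a_1$. Therefore
\[
\phi v\,\E[z^*-z\mid\eta]\ge c(1-3^{a_1-a_2})\delta_n^{a_1}.
\]
The case $\eta>0$ is symmetric, with the opposite sign. By the assumption on $\nu$, $\E H_n(\beta_0,\phi)\le-c\delta_n^\nu$.

By \eqref{eq_Psi} and \eqref{eq_var}, $\E[(vz)^2\mid X]\le C$. Thus $H_n(\beta_0,\phi)$ has variance at most $C/n$, and $H_n(\beta_0,\phi)\le-c\delta_n^\nu$ with probability tending to one.

For $\varphi$ near $\phi$, \eqref{eq_Psi} shows that the derivatives of $\Psi(t,\varphi,z^*)$ in $t$ and $\varphi$ are bounded by $C\{1+v(t)|z|\}$. On a ball of small fixed radius $r$ around $(\beta_0,\phi)$, the gradient of each summand of $H_n$ is therefore bounded by
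\[
C|\eta|(1+\|X\|_2)e^{r\|X\|_2}\{1+v(\eta)|z|\}.
\]
This envelope is integrable and does not depend on $n$. By the law of large numbers, $H_n$ is $C$-Lipschitz on the ball with probability tending to one. It then has no zero within distance $c\delta_n^\nu$ of $(\beta_0,\phi)$.
\end{proof}

\subsection{Proofs of Proposition \ref{pr_score} and the lemmas}
\label{sc_lemmas}

\begin{proof}[Proof of Proposition \ref{pr_score}]
Let $h=f+g=\phi\int_0^LR_u\,\dd u$ and $J=J_L(\eta)$. By \eqref{eq_shift},
\[
\E f(y)=\mu\,\E h(y)=1-e^{-\phi\mu L}.
\]
The same holds for $(1-y,1-\mu)$. Both expectations in the statement now follow from
\begin{align*}
S&=(1+\phi)(y-\mu)+\{(1-\mu)f(y)-\mu g(y)\}-\{\mu f(1-y)-(1-\mu)g(1-y)\},\\
W&=(1+\phi)v+vh(y)+vh(1-y).
\end{align*}
By symmetry, it suffices to prove \eqref{eq_subexp} for $(1-\mu)f(y)$, $vh(y)$, $\mu g(y)$ and $(1+\phi)y$.

The first variable lies in $[0,1]$ and has mean at most $J$, so all its moments are at most $J$.

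For the second, let $\xi\ge0$ satisfy $\PP(\xi>u\mid y)=R_u(y)$. By \eqref{eq_shift}, $\phi\mu\xi$ is standard exponential. Moreover $\mu h(y)=\E[\phi\mu\min(\xi,L)\mid y]$. Jensen's inequality gives
\begin{equation}
\label{eq_hmom}
\E(\mu h)^j\le\int_0^{\phi\mu L}jx^{j-1}e^{-x}\dd x\le j!\,(1-e^{-\phi\mu L}),
\end{equation}
where the last step holds because a Gamma$(j)$ variable is stochastically larger than an exponential one. Hence $\E(vh)^j\le j!\,J$.

For the third, \eqref{eq_hmom} gives $\E(\mu g)^j\le2\,j!\,J$ when $\mu\le1/2$. Let $\mu>1/2$. On $\{y\ge1/2\}$ we have $g\le f\cdot(1-y)/y\le2(1-y)\le1$, so this event contributes at most $2(1-\mu)\le4v$ to $\E g^j$. On $\{y<1/2\}$, the ratio of the Beta densities with means $\mu$ and $1/2$ is
\[
\Big(\frac y{1-y}\Big)^{\phi(\mu-1/2)}\,4v\,\frac{\Gamma(1+\phi/2)^2}{\Gamma(1+\phi\mu)\Gamma(1+\phi-\phi\mu)}\le4v,
\]
by log-convexity of the gamma function. By \eqref{eq_hmom} at mean $1/2$, this event contributes at most $4v\,2^jj!$. Since $v\le J$, the moment condition holds.

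Finally, $(1+\phi)y$ has variance $(1+\phi)v\le J$. If $\phi<1$, it is bounded by 2, and its centred version satisfies the moment condition. Let $\phi\ge1$, and let $m(\theta)$ be the mean of $y$ under the law tilted by $e^{\theta y}$. Integration by parts gives $\phi\E[(y-\mu)e^{\theta y}]=\theta\E[y(1-y)e^{\theta y}]$. Hence
\[
\phi|m-\mu|\le|\theta|\,m(1-m)\le|\theta|(v+|m-\mu|).
\]
For $|\theta|\le\phi/2$ this yields $|m-\mu|\le2|\theta|v/\phi$. Integrating, $\log\E e^{\theta(y-\mu)}\le\theta^2v/\phi$. Taking $\theta=t(1+\phi)$ with $|t|\le1/4$ proves \eqref{eq_subexp}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lm_coins}]
Let $t_1<t_2<\cdots$ be a Poisson process of rate $\phi$ on $(0,\infty)$, and put $t_0=0$. Let $\zeta_1,\zeta_2,\dots$ be the Bernoulli trials. By the stick-breaking construction \cite{sethuraman},
\[
y=\sum_{j\ge1}(e^{-t_{j-1}}-e^{-t_j})\zeta_j\sim{\rm Beta}(\phi\mu,\phi(1-\mu)).
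\]
After $j$ trials, $y$ is known to lie in a closed interval of length $e^{-t_j}$. Stop when this interval contains none of the cut points $\delta,3\delta,\dots,1-\delta$. The rounded value is then determined. If $d$ is the distance from $y$ to the cut points, then
\[
N\le1+\#\{j\ge1:t_j\le\log(1/d)\}.
\]

The log-density of $z$ is $\phi$-Lipschitz, so the density of $z$ is at most $\phi/2$. The density of $y$ is therefore at most $2\phi/\delta$ on $[\delta/2,1-\delta/2]$. It follows that $\PP(d\le r)\le2\phi r/\delta^2$ for $r\le\delta/2$.

Put $T=6\log(1/\delta)$. The interval $[0,T]$ contains $\phi T$ points on average. Points in $[T+k,T+k+1)$ are counted only if $d\le\delta^6e^{-k}$. By Cauchy--Schwarz,
\[
\E N\le1+\phi T+\sum_{k\ge0}(\phi+\phi^2)^{1/2}(2\phi\delta^4e^{-k})^{1/2}\le1+C\phi\log(1/\delta).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lm_record}]
If $y\le\delta$, then $\check y=0$. If $y\ge1-\delta$, then $\check y=1$. In all cases $|\check y-y|\le3\delta$. Hence $|\check y-y|\le3\delta w(y)$. Since $|\partial_yR_u|\le\phi e^u$, we have $|f'|\le\phi e^L$ and $|(f+g)'|\le\phi^2e^L$. So $a$ is Lipschitz with constant $2(1+\phi)^2e^L$, which proves the first claim.

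For the second, assume $\mu\le1/2$ by symmetry. The function $x\mapsto1-(1+x)^{-\phi}$ is concave and increasing, so it is at least $(1-2^{-\phi})\min(1,x)$. By \eqref{eq_shift} with $e^u=1+t$,
\[
\E\min(1,ty)\le\frac{1-(1+t)^{-\phi\mu}}{1-2^{-\phi}}\le C(1+\phi)\mu\log(1+t).
\]
Now use $\sqrt w\le\sum_{j\ge0}2^{-j/2}\min(1,2^{j+1}y/\delta)$ and $\mu\le2v$. The bound on $\E\epsilon^2$ follows from $w^2\le\sqrt w$ and $(1+\phi)v\le J_L$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lm_prior}]
The event $\tau\in[p^{-6},2p^{-6}]$ has probability at least $cp^{-6}$. Condition on such a $\tau$. The half-Cauchy tail gives $\PP(|\beta_j|>p^{-4})\le\tau p^4\le2p^{-2}$. So all null coordinates satisfy their constraints with probability at least $1-2/p\ge1/3$.

For a non-null coordinate, $\tau\lambda_j\in[p,2p]$ with probability at least $cp^{-7}$. Given this, $|\beta_j-\beta_{0j}|\le p^{-4}$ with probability at least $cp^{-5}$. Multiplying these probabilities proves the first bound.

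Under the second prior, the true support has probability at least $p^{-As}/2$. The Cauchy density is at least $cp^{-2}$ on $[-p-1,p+1]$, which gives the second bound.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ar} P. Alquier and J. Ridgway. Concentration of tempered posteriors and of their variational approximations. \emph{Ann. Statist.} 48 (2020), 1475--1497.

\bibitem{bpy} A. Bhattacharya, D. Pati and Y. Yang. Bayesian fractional posteriors. \emph{Ann. Statist.} 47 (2019), 39--66.

\bibitem{cps} C. M. Carvalho, N. G. Polson and J. G. Scott. The horseshoe estimator for sparse signals. \emph{Biometrika} 97 (2010), 465--480.

\bibitem{csv} I. Castillo, J. Schmidt-Hieber and A. van der Vaart. Bayesian linear regression with sparse priors. \emph{Ann. Statist.} 43 (2015), 1986--2018.

\bibitem{cr} D. M. Cifarelli and E. Regazzini. Distribution functions of means of a Dirichlet process. \emph{Ann. Statist.} 18 (1990), 429--442.

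\bibitem{ferrari} S. Ferrari and F. Cribari-Neto. Beta regression for modelling rates and proportions. \emph{J. Appl. Stat.} 31 (2004), 799--815.

\bibitem{hsu} D. Hsu and A. Mazumdar. On the sample complexity of parameter estimation in logistic regression with normal design. \emph{Conference on Learning Theory}, 2024.

\bibitem{kz} I. Kosmidis and A. Zeileis. Extended-support beta regression for $[0,1]$ responses. arXiv:2409.07233, 2024.

\bibitem{kubinec} R. Kubinec. Ordered beta regression: a parsimonious, well-fitting model for continuous data with lower and upper bounds. \emph{Political Analysis} 31 (2023), 519--536.

\bibitem{lederman} J. Lederman and A. Schein. The triply-randomized negative binomial beta for robust regression and conjugate models of bounded support data. arXiv:2606.11624, 2026.

\bibitem{lee} C. J. Lee, B. K. Dahl, O. Ovaskainen and D. B. Dunson. Scalable and robust regression models for continuous proportional data. arXiv:2504.15269, 2025.

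\bibitem{mai} T. T. Mai. Handling bounded response in high dimensions: a Horseshoe prior Bayesian Beta regression approach. arXiv:2505.22211, 2025.

\bibitem{makalic} E. Makalic and D. F. Schmidt. A simple sampler for the horseshoe estimator. \emph{IEEE Signal Process. Lett.} 23 (2016), 179--182.

\bibitem{massart} P. Massart. \emph{Concentration Inequalities and Model Selection}. Springer, 2007.

\bibitem{matsumoto} N. Matsumoto and A. Mazumdar. Learning sparse generalized linear models with binary outcomes via iterative hard thresholding. arXiv:2502.18393, 2025.

\bibitem{muliere} P. Muliere and L. Tardella. Approximating distributions of random functionals of Ferguson--Dirichlet priors. \emph{Canad. J. Statist.} 26 (1998), 283--297.

\bibitem{ospina} R. Ospina and S. Ferrari. A general class of zero-or-one inflated beta regression models. \emph{Comput. Statist. Data Anal.} 56 (2012), 1609--1623.

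\bibitem{pw} L. E. Papke and J. M. Wooldridge. Econometric methods for fractional response variables with an application to 401(k) plan participation rates. \emph{J. Appl. Econometrics} 11 (1996), 619--632.

\bibitem{psw} N. G. Polson, J. G. Scott and J. Windle. Bayesian inference for logistic models using P\'olya--Gamma latent variables. \emph{J. Amer. Statist. Assoc.} 108 (2013), 1339--1349.

\bibitem{scealy} J. L. Scealy and A. T. A. Wood. Score matching for compositional distributions. \emph{J. Amer. Statist. Assoc.} 118 (2023), 1811--1823.

\bibitem{sethuraman} J. Sethuraman. A constructive definition of Dirichlet priors. \emph{Statist. Sinica} 4 (1994), 639--650.

\bibitem{sv} M. Smithson and J. Verkuilen. A better lemon squeezer? Maximum-likelihood regression with beta-distributed dependent variables. \emph{Psychol. Methods} 11 (2006), 54--71.

\bibitem{taverne} C. Taverne and P. Lambert. Inflated discrete beta regression models for Likert and discrete rating scale outcomes. arXiv:1405.4637, 2014.

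\bibitem{zhang} Y. Zhang, Y. Ma, S. Orso, M. Karemera, M.-P. Victoria-Feser and S. Guerrier. Just identified indirect inference estimator: accurate inference through bias correction. arXiv:2204.07907, 2022.

\end{thebibliography}

\end{document}
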